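# The Minimum Drop Rate of QoS-aware Scheduling with Closed-loop Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that serves rate-controlled sources must drop some packets, because drops are what slows the sources down. We ask how few drops suffice in the closed-loop model of Prasad and Sunny, where an ACK adds a constant $a$ to a source's rate and a NACK halves it. Suppose that flow $i$ is guaranteed a fraction $\alpha_i$ of a constant capacity and a worst-case delay of $W$ slots. When $W$ and the guaranteed rates are large and $\sum_i\alpha_i$ is bounded away from one, the minimum drop rate of flow $i$ is
$$(1+o(1))\Big(\nu\alpha_i+\frac{\log_2W}{W}\Big)$$
packets per slot, where $\nu\approx3a/2$ is explicit. One policy attains this value for all flows and all feedback delays, without knowing the delays. It isolates flows by giving them separate turns in time. Isolation by fixed per-slot slices needs $n$ times as many drops for $n$ equal flows, in the limit of large capacity and delay bound.

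## I. Introduction

A 5G base station (gNodeB) meets *Quality-of-Service (QoS)* requirements by deciding which packets to transmit and which to drop. With exogenous traffic, drops remove excess load. With sources that react to feedback, both decisions also steer future arrivals: each transmission speeds a source up, and only a drop slows it down.

This leads to two questions. *How many drops are needed merely to keep the sources under control? How many more does flow isolation cost?*

### A. Related Work

Prasad and Sunny [1] study weighted drop minimization under rate and delay guarantees, building on Neely's persistent queues [2]. They propose a drift-plus-penalty policy $\hat\pi$ and an isolating policy $\pi^s$, which reserves a fixed fraction of every slot for each flow. In their closed-loop simulations, both policies lose at least 10 packets per slot on a link of capacity 50, and the loss grows with the feedback delay. They regard the baseline loss as inevitable and leave policies for large feedback delays to future work. They prove no bounds on the closed-loop optimum.

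A constant increment per ACK is the increase rule of Scalable TCP [3]. The factor $3/2$ is familiar from the sawtooth calculation of Mathis et al. [4]. For a source that accelerates at a fixed rate, evenly spaced losses minimize the mean rate at a given loss intensity [5]. Their discrete counterparts are the regular sequences of Hajek [6], which our policy uses.

Morris [7] and Loguinov and Radha [8] show that losses grow with the number of competing flows. They consider remedies based on larger buffers and on changes to the sources.

The closest optimization results are those of Avrachenkov et al. [9], [10], who find optimal times for congestion signals under a fairness objective. Their sources accelerate autonomously between signals. Here the scheduler also controls the acceleration, through the timing of transmissions, and it must respect packet deadlines. We know of no earlier determination of the minimum drop rate in this setting.

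We also borrow gated service from polling systems [11]. The balance between logarithmic growth and contraction in Lemma 2 is in the spirit of data-rate theorems in control [12].

### B. Our Contributions

- We prove lower bounds on the drop rate that hold for every feasible policy and every feedback delay.
- We give one policy that matches them, including the leading constants, when the guaranteed rates and the delay bound are large and the total load is bounded away from one.
- We determine the cost of isolation in that regime. Isolation in time is asymptotically free, whereas per-slot slicing of $n$ equal flows costs a factor of up to $n$.

Sec. II sets up the problem. Secs. III and IV present the lower bounds and the policy. Sec. V treats isolation, Sec. VI gives a numerical example, and Sec. VII concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

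A gNodeB serves $n$ flows and can transmit $S$ packets per slot. In slot $t\ge0$, it transmits $s_i(t)\le Q_i(t)$ packets of flow $i$, with $\sum_is_i(t)\le S$. It also makes a drop decision $D_i(t)\in\{0,1,2,\dots\}$. Queues start empty and obey
$$Q_i(t+1)=[Q_i(t)-s_i(t)-D_i(t)]^++A_i(t).$$

Each transmitted packet produces an ACK. The drop decision produces $\mu_i(t)$ NACKs. We allow either one NACK per packet, $\mu_i=D_i$, or one per decision, $\mu_i=\min\{D_i,1\}$. All propositions hold under both conventions.

Feedback reaches source $i$ after a fixed delay of $d_i\ge0$ slots. Given the past, $A_i(t)$ is Poisson with mean $\lambda_i(t)$, where $\lambda_i(0)=1$ and
$$\lambda_i(t+1)=\max\Big\{\frac{\lambda_i(t)+a\,s_i(t-d_i)}{2^{\mu_i(t-d_i)}},\,1\Big\}.$$
Decisions at negative times are zero. This is the source of [1, Sec. VI], where $a=0.05$. We fix any $a\in(0,1/20]$, and constants may depend on it.

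The shifted rate $x_i(t)=\lambda_i(t+d_i)$ obeys a recursion that does not involve $d_i$:
$$x_i(0)=1,\qquad x_i(t+1)=\max\{(x_i(t)+as_i(t))2^{-\mu_i(t)},\,1\}.\tag{1}$$

Policies are causal and may be randomized. They may know the feedback delays and the current slot's arrivals. A policy is *feasible* if, for every $i$,
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb Es_i(t)\ge\alpha_iS\qquad\text{and}\qquad\lim_{T\to\infty}\frac{\mathbb EQ_i(T)}T=0.$$
It is *$W$-feasible* if, in addition, every packet arriving in slot $t$ is transmitted or dropped by slot $t+W$. For weights $w_i\ge0$, our problem is
$$\inf_{W\text{-feasible}}\ \sum_iw_i\delta_i,\qquad\text{where }\ \delta_i=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb ED_i(t).\tag{P}$$

**Remark:** *The rate guarantee in [1] counts offered service. Ours counts transmitted packets, because in closed loop an empty queue may be the scheduler's own doing. We also take averages in expectation. Capacity is constant, as in the simulations of [1].*

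## III. Lower Bounds on the Drop Rate

### A. Cost of the Rate Guarantee

Let $f$ be the piecewise linear function on $[0,\infty)$ that interpolates $f(j)=2^{-j}$ at the integers. Put
$$G(\phi)=\sum_{k\ge1}f(k\phi),\qquad\phi>0.$$
The function $G$ is continuous and decreases strictly from $\infty$ to $0$. Define $\nu$ by $aG(\nu)=1$.

Since $f$ is decreasing and convex with integral $3/2$, the rectangle and trapezoid rules give
$$\frac3{2\phi}-\frac12\le G(\phi)\le\frac3{2\phi},\qquad\text{hence}\qquad\frac{3a}{2+a}\le\nu\le\frac{3a}2.\tag{2}$$

**Proposition 1.** *If a feasible policy transmits at most $c$ packets of flow $i$ in each slot, then*
$$\delta_i\ge\frac{\nu\,\alpha_iS}{c+1/2}.$$

*Proof:* See Appendix A.

Informally, a flow in full service must be halved once every $1/\nu$ slots, whatever its service rate. Its drops are therefore governed by the fraction of time it spends in service, which is at least $\alpha_iS/c$.

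### B. Cost of the Delay Guarantee

A delay bound forces the scheduler to return to each flow regularly. Each visit raises the source's rate, which must then be brought down again. The next result shows that this cost adds to the previous one. Write
$$F_i=\nu\alpha_i+\frac{\log_2W}W.$$

**Proposition 2.** *For every $\epsilon\in(0,1)$ there is $C=C(a,\epsilon)$ such that, if $S,W\ge C$, every $W$-feasible policy has $\delta_i\ge(1-\epsilon)F_i$ for every flow $i$.*

*Proof:* See Appendix B.

## IV. A Near-Optimal Policy for Every Feedback Delay

We now describe a policy $\pi^\circ$ with an accuracy parameter $\eta\in(0,1/100]$. It treats each flow separately, so we omit the index $i$.

### A. Frames and Batches

The flow's time is divided into frames of $P$ slots. Each frame begins with a *turn* of $L$ slots, in which the flow owns $B$ transmission opportunities. Turns of different flows use disjoint opportunities. Let $K=\lceil\log_2(P/\eta)\rceil$.

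The $b$ packets queued at the start of a frame form its *batch*. Later arrivals wait for the next frame. The flow also has a *reserve* $N$.

- If $b\le N$, the batch is dropped at once and nothing else happens in the frame.
- If $b>N$, then $\min\{b-N,B\}$ packets are transmitted according to one of the plans below. The plan marks at most $N$ slots. One packet is dropped in each marked slot except the last. In the last, all remaining packets of the batch that are not due for transmission are dropped.

Thus each marked slot produces exactly one NACK, except the last, which produces at least one.

### B. Long and Short Turns

**Long turn.** The flow owns $c$ opportunities in each slot of the turn, so $B=cL$. It has a target rate $\theta$, an even integer in $[c/2,c]$.

Transmissions are spread over the turn as evenly as possible, with the larger loads first. The turn then consists of at most two *stretches* of constant load. In a stretch of load $\sigma$, define $\phi$ by
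$$aG(\phi)=\min\{\theta/\sigma,\,2\},\qquad\text{with }\theta/0=\infty.$$
Slot $j=0,1,\dots$ of the stretch is marked if $\lfloor(j+1)\phi\rfloor>\lfloor j\phi\rfloor$. The $K$ slots after the turn are also marked. The reserve is $N=\lceil\phi^*L\rceil+K$, where $aG(\phi^*)=\theta/c$.

**Short turn.** This plan has a parameter $h\le B$. Of the packets due for transmission, $\min\{b-N,h\}$ are set aside. The others fill the turn's opportunities in order.

All slots of the turn and the next $K$ slots are marked, and $N=L+K$. After the marked slots, the packets set aside are sent on a private side channel of $\lfloor\eta\alpha S\rfloor$ packets per slot. Their ACKs raise the rate to a prescribed level for the rest of the frame.

### C. Performance

**Proposition 3.** *For every $\epsilon\in(0,1)$ there is $C=C(a,\epsilon)$ with the following property. Suppose that $W\ge C$, that $\alpha_iS\ge C$ for all $i$, and that $\sum_i\alpha_i\le1-\epsilon$. Then the parameters of $\pi^\circ$ can be chosen so that, for all feedback delays $d_1,\dots,d_n$, the policy is $W$-feasible and $\delta_i\le(1+\epsilon)F_i$ for every $i$.*

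*Proof:* See Appendix C.

Under these conditions, Propositions 2 and 3 show that the value of (P) lies within a factor $1\pm\epsilon$ of
$$\sum_iw_i\Big(\nu\alpha_i+\frac{\log_2W}W\Big).\tag{3}$$
This is uniform in the number of flows, the weights and the feedback delays.

**Remark:** *With unit weights and a fixed total load $\rho<1$, expression (3) equals $\nu\rho+n\log_2W/W$. In this regime, a delay bound of order $n\log n$ is necessary and sufficient to keep the total drop rate bounded as $n$ grows.*

**Remark:** *Every nonzero drop decision of the policy $\hat\pi$ in [1] has size at least $\alpha_iS$. With one NACK per decision, any feasible policy with this property has $\delta_i\ge\frac23\nu\alpha_i^2S$ (Appendix A). This grows with the capacity, while (3) does not.*

## V. Isolation of Flows

Under $\pi^\circ$, a flow uses a fixed set of transmission opportunities, and its decisions depend only on its own queue. So $\pi^\circ$ isolates flows completely.

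The policy $\pi^s$ isolates them differently. Call a policy *sliced* if there are constants $c_i$ with $\sum_ic_i\le S$ such that $s_i(t)\le c_i$ in every slot.

**Proposition 4.** *Every feasible sliced policy satisfies*
$$\sum_iw_i\delta_i\ge\frac{\nu S}{S+n/2}\Big(\sum_i\sqrt{w_i\alpha_i}\Big)^2.$$
*Further, fix $\rho\in(0,1)$ and let $\alpha_i=\rho/n$ and $w_i=1$. As $W\to\infty$ and $S/n\to\infty$, restricting (P) to sliced policies multiplies its value by*
$$(1+o(1))\,\frac{n}{1+n\log_2W/(\nu\rho W)}.$$

*Proof:* Proposition 1 gives $\sum_iw_i\delta_i\ge\nu S\sum_iw_i\alpha_i/(c_i+1/2)$. The first claim follows from the Cauchy–Schwarz inequality.

For equal flows, this bound is $(1-o(1))n\nu\rho$. It is attained asymptotically by applying Proposition 3 separately to $n$ one-flow systems of capacity $\lfloor S/n\rfloor$. Dividing by (3) gives the ratio. ∎

## VI. A Numerical Example

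Take the closed-loop parameters of [1]: $S=50$, $a=0.05$, $(\alpha_1,\alpha_2)=(0.2,0.6)$ and unit weights. The following bounds hold for all feedback delays.

| Policy | Total drops per slot |
|---|---|
| Any feasible policy | at least 0.057 |
| Long turns, with $W$ sufficiently large | at most 0.080 |
| Any feasible sliced policy | at least 0.107 |
| Any feasible policy confined to the slices of $\pi^s$ | at least 0.141 |

The lower bounds follow from (2) and Propositions 1 and 4. The upper bound is verified in Appendix D.

Thus the loss of 10 packets per slot seen in [1] is not forced by the feedback loop and the rate guarantees. Our upper bound does, however, allow much longer queueing delays than those simulations.

## VII. Conclusion and Future Work

For large guaranteed rates and delay bounds, and loads bounded away from one, we determined the minimum closed-loop drop rate. The rate guarantee costs $\nu\alpha_i$ and the delay guarantee costs $\log_2W/W$. Feedback delay and isolation in time cost nothing to leading order.

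The thresholds $C(a,\epsilon)$ are large and have not been optimized. Small delay bounds, time-varying capacity and window-based sources remain open.

## Appendix

In Appendices A and B, we fix a feasible policy and a flow, omit its index, and assume $\delta<\infty$. Write $\langle X\rangle$ for the limit of $T^{-1}\sum_{t<T}\mathbb EX(t)$ along one sequence $T\to\infty$ on which the finitely many averages used converge.

Let $\bar s=\langle s\rangle\ge\alpha S$. Packet conservation and queue stability give
$$\langle x\rangle\le\bar s+\delta.\tag{A.1}$$

Put $p(t)=x(t)+as(t)$, and fix a level $\ell\ge0$. The $\mu(t)$ halvings in slot $t$ act successively on $p(t)$, before the floor in (1) is applied. Call a halving *high* if it acts on a value greater than $2\ell$, and *low* otherwise. Their average rates satisfy $\delta^H+\delta^L\le\delta$.

### A. Proof of Proposition 1

**Lemma 1.** *If $s(t)\le c$ for all $t$, then $c\,\delta^H\ge\nu\bar s-(12\ell+\frac12)\delta$.*

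*Proof:* We first discard the service given at low rates. Define
$$\check x(t)=\max\{x(t),2\ell\},\qquad a\hat s(t)=\max\{p(t),2\ell\}-\check x(t).$$
Then $0\le\hat s\le s$ and $a(s-\hat s)=\min\{p,2\ell\}-\min\{x,2\ell\}$. The quantity $\min\{x,2\ell\}$ is bounded, and a halving lowers it by at most $\ell$. Hence
$$a\langle s-\hat s\rangle\le\ell\delta.\tag{A.2}$$
When $\hat s>0$, we have $\check x-x=a(s-\hat s)$. By (A.1) and (A.2),
$$\langle\check x\,\mathbf 1\{\hat s>0\}\rangle\le\bar s+(1+\ell)\delta.\tag{A.3}$$

Let $H(t)$ count the high halvings before slot $t$. Then
$$\check x(t+1)\ge(\check x(t)+a\hat s(t))\,2^{-(H(t+1)-H(t))}.$$
This follows from (1) if all halvings in the slot are high. Otherwise the right side is at most $2\ell$. Iterating gives
$$\check x(t)\ge a\sum_{u<t}\hat s(u)2^{-(H(t)-H(u))}.$$

Next we change the time scale. Lay the slots $t<T$ end to end as half-open intervals of lengths $\hat s(t)/c\le1$. Let $U$ be their total length, and let $\tau(v)$ be the slot containing $v\in[0,U)$. The slots $\tau(v),\tau(v+1),\dots$ are distinct and have $\hat s>0$. Therefore
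$$\sum_{t<T:\ \hat s(t)>0}\check x(t)\ge ac\sum_{k\ge1}\int_0^{(U-k)^+}f\big(H(\tau(v+k))-H(\tau(v))\big)\,dv.\tag{A.4}$$

Since $H\circ\tau$ is nondecreasing, the argument of $f$ in the $k$th term has integral at most $kH(T)$. By convexity, $f(y)\ge f(k\nu)-\kappa_k(y-k\nu)$, where $\kappa_k=2^{-\lfloor k\nu\rfloor-1}$. The $k$th integral is therefore at least
$$(U-k)\big(f(k\nu)+k\kappa_k\nu\big)-k\kappa_kH(T).$$
This also holds for $k\ge U$, when the expression is nonpositive.

Put $\kappa=\sum_kk\kappa_k$. Summing over $k$ gives $U(1/a+\kappa\nu)-\kappa H(T)-O(1)$. Since $cU=\sum_{t<T}\hat s(t)$, averaging (A.4) and using (A.3) yields
$$\bar s+(1+\ell)\delta\ge(1+a\kappa\nu)\langle\hat s\rangle-a\kappa c\,\delta^H.$$
With (A.2), this becomes
$$c\,\delta^H\ge\nu\bar s-\Big(\frac{\nu\ell}a+\frac{1+\ell+\ell/a}{a\kappa}\Big)\delta.$$

Finally, $q=1/\nu\ge2/(3a)\ge40/3$, so
$$\kappa\ge\tfrac12\sum_{1\le k<q}k\ge\frac{q(q-1)}4\ge\frac1{10a^2}.$$
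The coefficient of $\delta$ is thus at most $1.5\ell+10(a+a\ell+\ell)\le12\ell+\frac12$. ∎

Taking $\ell=0$ and using $\delta^H\le\delta$ proves Proposition 1. ∎

For the second remark in Sec. IV-C, take $\ell=0$ and $c=S$. In that setting $\delta^H\le\delta/(\alpha S)$, so $\delta(1/\alpha+1/2)\ge\nu\alpha S$, which implies the stated bound.

### B. Proof of Proposition 2

**Lemma 2.** *Suppose that the policy is $W$-feasible and $\ell\ge1$. For every integer $J\ge1$ and every $\beta\in(0,1/e]$,*
$$(W+J)\,\delta^L\ln2\ge\Big(1-\frac3J-4\delta\Big)\ln\frac1\beta-\frac4\beta\Big(\frac\delta a+\frac{\bar s}\ell\Big).$$

*Proof:* Let $\Psi(y)=\ln\min\{y,\ell\}$ and $g(t)=\Psi(p(t))-\Psi(x(t))\ge0$. The quantity $\Psi(x(t))$ is bounded. Only low halvings decrease it, each by at most $\ln2$. Hence
$$\langle g\rangle\le\delta^L\ln2.\tag{A.5}$$

Let *block* $t$ consist of the packets arriving in slots $t+d,\dots,t+d+J-1$. It contains $Z_t$ packets, of which $R_t$ are eventually transmitted. All of them leave during $I_t=\{t+d+1,\dots,t+d+J+W\}$. Define
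$$X_t=\sum_{j=0}^{J-1}x(t+j),\qquad Y_t=X_t/J\ge1,\qquad\xi_t=\max_{u\in I_t}\min\{p(u),\ell\}\ge1.$$
We need three estimates.

*Growth before the deadline.* Since $x(u+1)\le p(u)$, we have
$$\ln\xi_t\le\Psi(x(t+d+1))+\sum_{u\in I_t}g(u).$$
By concavity, $\ln Y_t\ge J^{-1}\sum_{j<J}\Psi(x(t+j))$. A time shift does not change the average of a bounded sequence, so the feedback delay cancels:
$$\langle\ln(Y/\xi)\rangle\ge-(W+J)\langle g\rangle.\tag{A.6}$$

*Growth caused by ACKs.* In every slot,
$$g(u)\ge as(u)\Big(\frac1{\min\{p(u),\ell\}}-\frac1\ell\Big).$$
Indeed, the right side vanishes if $p(u)\ge\ell$, and otherwise $g=\ln(p/x)\ge as/p$. A packet belongs to at most $J$ blocks. Therefore
$$\Big\langle\frac R{J\xi}\Big\rangle\le\Big\langle\frac s{\min\{p,\ell\}}\Big\rangle\le\frac\delta a+\frac{\bar s}\ell.\tag{A.7}$$

*Blocks with few ACKs.* Call block $t$ *bad* if $R_t<X_t/4$. In that case, either $Z_t<X_t/2$ or $X_t\le4(Z_t-R_t)$.

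Successive conditioning on the Poisson arrivals gives $\mathbb E[2^{-Z_t}e^{X_t/2}]=1$. When $Z_t<X_t/2$, the variable inside this expectation is at least $e^{(1-\ln2)X_t/2}\ge X_t/3$. Thus $\mathbb E[X_t\mathbf 1\{Z_t<X_t/2\}]\le3$.

Also, $Z_t-R_t$ counts dropped packets, so $\langle Z-R\rangle\le J\delta$. It follows that
$$\langle Y\,\mathbf 1\{\text{bad}\}\rangle\le3/J+4\delta.\tag{A.8}$$

To combine the estimates, observe that every block satisfies
$$\ln\frac{Y_t}{\xi_t}\le\ln\beta+\frac{4R_t}{\beta J\xi_t}+\mathbf 1\{\text{bad}\}\,Y_t\ln\frac1\beta.$$
For a block that is not bad, apply $\ln y\le y$ to $y=Y_t/(\beta\xi_t)$. For a bad block, use $\ln(Y_t/\xi_t)\le Y_t-1\le(Y_t-1)\ln(1/\beta)$. Averaging and applying (A.5)–(A.8) proves the lemma. ∎

Now fix a small $\eta>0$, assume $S\ge1/\eta$, and take $\ell=\eta S$. We may assume $\delta\le F$.

If $\nu\alpha\ge(\log_2W)^2/W$, then $F\le\nu\alpha(1+1/\log_2W)$. Proposition 1 with $c=S$ then gives the result.

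Otherwise, $\delta\le\beta:=2(\log_2W)^2/W$. Lemma 1 at level zero gives $\bar s\le2S\delta/\nu$. The term subtracted in Lemma 2 is therefore at most $4/a+8/(\eta\nu)$. With $J=\lceil\sqrt W\rceil$, we obtain
$$\delta^L\ge(1-\eta)\frac{\log_2W}W$$
once $W$ exceeds a threshold depending only on $a$ and $\eta$.

Lemma 1 at level $\ell$ gives $\delta^H\ge\nu\alpha-13\eta\delta$. Adding the two bounds yields $(1+13\eta)\delta\ge(1-\eta)F$. Taking $\eta$ small completes the proof. ∎

### C. Proof of Proposition 3

Fix a flow. A *window* is a run of $P$ slots contained in two consecutive frames. It contains each offset $0,\dots,P-1$ from a frame start exactly once. Let $m$ be the sum of $x(t)$ over the window, and let $\underline b$ be the smaller batch of the two frames. Note that $m\ge P$.

**Lemma 3.** *Let $P$ be sufficiently large in terms of $\eta$. Suppose that, for some $M>0$, every window satisfies*
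$$\min\{M,(1+2\eta)\underline b\}\le m\le\frac B{1+\eta}.\tag{A.9}$$
*Then, for every feedback delay, $\mathbb EQ(t)$ is bounded, $\delta\le(N+1)/P$, and the throughput is at least*
$$\frac1P\Big(\frac M{1+\eta}-\frac1\eta-N-1\Big).$$

*Proof:* Let $b_k$ be the batch of frame $k$, and put $j=\lfloor d/P\rfloor$ and $\gamma=\eta/(1+\eta)$. All decisions in a frame are fixed at its start. So for $k>j$, given the history before frame $k$, the batch $b_{k+1}$ is Poisson. Its mean is the value $m$ of a window in frames $k-j-1$ and $k-j$.

By (A.9) and $m\ge P$, either $m\ge M$ or
$$m\ge\max\{P,(1+2\eta)\underline b\}\ge(1+\eta)\underline b+\frac{\eta P}{1+2\eta}.$$
Let $u_k=\mathbb Ee^{-\eta b_k}$. Since $1-e^{-\eta}\ge\gamma$, for large $P$ we get
$$u_{k+1}\le\mathbb Ee^{-\gamma m}\le e^{-\gamma M}+\tfrac14(u_{k-j}+u_{k-j-1}).$$
Hence $\limsup_ku_k\le2e^{-\gamma M}$, whatever $j$ is. Jensen's inequality gives
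$$\liminf_k\mathbb Eb_k\ge\frac M{1+\eta}-\frac1\eta.$$

The upper bound in (A.9) gives
$$\mathbb E(b_{k+1}-B)^+\le\frac{\mathbb E(1+\eta)^{b_{k+1}-B}}{\ln(1+\eta)}\le\frac{e^{-B(\ln(1+\eta)-\gamma)}}{\ln(1+\eta)}\le1,$$
because $\ln(1+\eta)>\gamma$ and $B\ge P$ is large.

Frame $k$ drops at most $N+(b_k-B)^+$ packets and transmits the rest of its batch. Its queue never exceeds $b_k+b_{k+1}$. The claims follow. ∎

To verify (A.9), we remove the floor from (1). Let $z(0)=0$ and $z(t+1)=(z(t)+as(t))2^{-\mu(t)}$. By induction, $z\le x\le z+1$.

**Lemma 4.** *There is $C_1=C_1(a)$ such that, under long turns with $L+K\le P$, every window satisfies $m\le\theta L+P+C_1c$. If $\underline b>N$, it also satisfies*
$$m\ge(1-C_1/L)\min\{\theta L,\,2(\underline b-N)\}-C_1.$$

*Proof:* Implied constants depend only on $a$. By (2), all frequencies $\phi$ used lie in a fixed compact subinterval of $(0,1)$.

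Consider a stretch of load $\sigma$, with slots numbered from zero. In it, $z_j=z_02^{-\lfloor j\phi\rfloor}+y_j$, where
$$y_j=a\sigma\sum_{k=1}^j2^{-n_{jk}},\qquad n_{jk}=\lfloor j\phi\rfloor-\lfloor(j-k)\phi\rfloor.$$
The count $n_{jk}$ is $\lfloor k\phi\rfloor$ or $\lfloor k\phi\rfloor+1$, and $f$ is affine between these values. With braces denoting fractional parts,
$$2^{-n_{jk}}=f(k\phi)-2^{-\lfloor k\phi\rfloor-1}\big(\{(j-k)\phi\}-\{j\phi\}\big).$$

Sum over $j$ in an interval $I$ of the stretch. The last bracket telescopes to at most $k$ in absolute value. Extending the sums to $k>j$ adds at most $\sum_kk2^{-\lfloor k\phi\rfloor}=O(1)$ in total. Since $a\sigma G(\phi)=\min\{\theta,2\sigma\}\ge\sigma/2$, we obtain
$$\sum_{j\in I}y_j=\min\{\theta,2\sigma\}\,(|I|+O(1)).\tag{A.10}$$

*Upper bound.* We have $y_j=O(c)$, so a turn raises $z$ by $O(c)$. The next $K$ slots divide $z$ by at least $P$. By induction over frames, $z=O(c)$ in turns and $z=O(c/P)$ after the marked slots. The latter bound also holds throughout frames with $b\le N$.

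Consequently, everything except the terms $y_j$ contributes $O(c)$ to the sum of $z$ over a window. A window meets at most four stretches, in at most $L$ slots altogether. Now (A.10) and $x\le z+1$ give the upper bound.

*Lower bound.* Let $\sigma_0,\dots,\sigma_{L-1}$ be the loads planned for the batch $\underline b$. The load at each offset is nondecreasing in the batch size. By (A.10) and $y_j\ge0$, the value $m$ is at least $\sum_j\min\{\theta,2\sigma_j\}$ with $O(1)$ terms removed.

The loads differ by at most one, and $\theta$ is even. Hence the full sum equals $\min\{\theta L,2(\underline b-N)\}$, and each term exceeds the average term by at most 2. This gives the lower bound. ∎

**Lemma 5.** *Consider short turns with $ahP\le B$, in which all transmissions and drops occur in the first $\eta P$ slots of the frame. Every window satisfies $m\le P+ahP+(a+\eta)B$. If $\underline b>N$ and $h'=\min\{\underline b-N,h\}$, then*
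$$m\ge(1-\eta)\,a\big(\min\{\underline b-N,B\}-h'+Ph'\big).$$

*Proof:* Put $\bar z=ah+\eta B/P$, and suppose that $z\le\bar z$ at the start of a frame. After the marked slots,
$$z\le(\bar z+aB)2^{-K}\le\eta B/P.$$
The side channel then adds at most $ah$. Frames with $b\le N$ do not increase $z$. So $z\le\bar z$ at every frame start.

Let $o_u$ be the number of turn opportunities at offset $u$, so that $\sum_uo_u=B$. At every offset $j$ of every frame,
$$z_j\le\bar z+a\sum_{u<j}o_u2^{-(j-u)}.$$
Summing over $j$ and using $x\le z+1$ gives the upper bound.

For the lower bound, the loads are again nondecreasing in the batch size. Each packet sent in the turn contributes at least $a(1-2^{-K})\ge a(1-\eta)$ to the sum over marked offsets. At $(1-\eta)P$ or more later offsets, the side channel has finished and $z\ge ah'$. Adding these contributions proves the claim. ∎

We now choose the parameters. Take $\eta\le\min\{1/100,\epsilon/15\}$ small, then $L_0$ large in terms of $a$ and $\eta$, and finally $C$ large. Put
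$$\bar P=2\Big\lfloor\frac W{2+6\eta}\Big\rfloor,\qquad c=S-\lfloor\eta S\rfloor.$$
Call a flow *heavy* if $\alpha>\eta$, and *light* otherwise. Heavy flows have $P=\bar P/2$, and light flows have $P=\bar P$. Write $r=\alpha S$ and $M=(1+2\eta)rP$.

- If $\alpha P\ge L_0$, use long turns with $L=\lceil(1+9\eta)M/c\rceil$. Choose an even $\theta$ with $(1+\eta)M\le\theta L\le(1+2\eta)M$. This is possible because $M/L\ge c/2$ is large. All heavy flows fall in this case.
- Otherwise, use short turns with $B=\lceil(1+9\eta)M\rceil$ and $h=\lceil(1-a+5\eta)M/(aP)\rceil\le2r/a$.

In both cases,
$$(1+9\eta)M\le B\le(1+10\eta)M\le(1+13\eta)rP.$$
For long turns, this gives $1/(1+10\eta)\le\theta/c\le1$ and $L_0\le L\le(1+15\eta)\alpha P$. Since $\alpha\le1-15\eta$, we also have $L+K\le P$.

*Placing the turns.* The side channels together use at most $\lfloor\eta S\rfloor$ packets per slot, which leaves $c$ for turns. Split the light flows into two groups whose total shares differ by at most $\eta$.

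Each half of a cycle of $\bar P$ slots hosts all heavy flows and one light group. Place the heavy turns first, in the same order in both halves, and then the other long turns. Give each short turn a consecutive run of the remaining opportunities. The number of opportunities needed in a half is at most
$$(1+13\eta)\Big(\sum_i\alpha_i+\eta\Big)\frac{S\bar P}2\le(1-\eta)\frac{S\bar P}2\le\frac{c\bar P}2,$$
so the turns fit.

*Delay.* A short turn spans at most $2L_0+2$ slots, and its side channel needs at most $5/(a\eta)$ slots. The hypotheses of Lemma 5 therefore hold for large $C$.

Every light flow clears its batch within $3\eta P$ slots of the frame start, so its delay is at most $(1+3\eta)\bar P\le W$. A heavy flow has delay at most $2P=\bar P\le W$.

*Upper bound in (A.9).* For long turns, $P\le\eta M$ and $C_1c\le C_1M/L_0\le\eta M$. Lemma 4 gives $m\le(1+4\eta)M\le B/(1+\eta)$.

For short turns, Lemma 5 and $(1+a)P\le\eta B$ give
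$$m\le(1-a+5\eta)M+(a+2\eta)B\le(1-\eta)B.$$
The last step uses $(1-a-3\eta)(1+9\eta)\ge1-a+5\eta$.

*Lower bound in (A.9).* If $\underline b\le P/2$, it follows from $m\ge P$. Suppose that $\underline b>P/2$. By (2), $\phi^*\le0.09$, so $N\le P/8$ under either plan. Thus $\underline b-N\ge\frac34\underline b$.

For long turns, Lemma 4 gives
$$m\ge(1-C_1/L_0)\min\{(1+\eta)M,\tfrac32\underline b\}-C_1\ge\min\{M,(1+2\eta)\underline b\}.$$

For short turns with $h'<h$, Lemma 5 gives $m\ge\frac34(1-\eta)aP\underline b\ge2\underline b$. If $h'=h$, put $v=\min\{\underline b,M\}$. Since $a(N+h)\le P+2r\le\eta M$, Lemma 5 gives
$$m\ge(1-\eta)\big(av+(1-a+4\eta)M\big)\ge(1-\eta)(1+4\eta)v\ge(1+2\eta)v.$$
This establishes (A.9) in every case.

*Throughput.* We have $M/(1+\eta)\ge(1+\eta/2)rP$ and $1/\eta+N+1\le P\le\eta rP/2$. Lemma 3 therefore gives stability and throughput at least $r$, for every feedback delay.

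*Drops.* By Lemma 3,
$$\delta\le(1+15\eta)\,\phi_\eta\,\alpha+\frac{K+2L_0+3}P,\qquad\text{where }\ aG(\phi_\eta)=\frac1{1+10\eta}.$$
For large $C$, the last term is at most $(1+4\eta)\log_2W/W$ for a light flow, and at most $\eta\nu\alpha$ for a heavy flow. Since $\phi_\eta\to\nu$ as $\eta\to0$, a sufficiently small $\eta$ gives $\delta\le(1+\epsilon)F$. ∎

### D. Verification of the Numerical Example

Let $P$ be a large multiple of 100. Use long turns with $\eta=10^{-3}$, $c=50$ and $\theta=44$, and take
$$(L_1,L_2)=(0.23P,\,0.69P),\qquad(M_1,M_2)=(10.1P,\,30.3P).$$
The two turns fit in $P$ slots, and the delay is at most $2P$. By (2), $\phi^*\le0.075\cdot50/44<0.0853$, so $N_i\le0.06P$ for large $P$.

We have $(\theta L_1,\theta L_2)=(10.12P,30.36P)$ and $(B_1,B_2)=(11.5P,34.5P)$. Hence $M_i<\theta L_i$ and $\theta L_i+P<B_i/(1+\eta)$, with gaps proportional to $P$. Lemma 4 then yields (A.9), as in Appendix C.

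For large $P$, Lemma 3 gives throughputs above 10 and 30. It also gives a total drop rate of at most $0.92\cdot0.0853+O(\log P/P)<0.08$. ∎

## References

[1] R. Prasad and A. Sunny, "QoS-aware scheduling in 5G wireless base stations," arXiv:2310.11206, 2023.

[2] M. J. Neely, "Opportunistic scheduling with worst case delay guarantees in single and multi-hop networks," in *Proc. IEEE INFOCOM*, 2011.

[3] T. Kelly, "Scalable TCP: Improving performance in highspeed wide area networks," *ACM Computer Communication Review*, vol. 33, no. 2, 2003.

[4] M. Mathis, J. Semke, J. Mahdavi, and T. Ott, "The macroscopic behavior of the TCP congestion avoidance algorithm," *ACM Computer Communication Review*, vol. 27, no. 3, 1997.

[5] E. Altman, K. Avrachenkov, and C. Barakat, "A stochastic model of TCP/IP with stationary random losses," in *Proc. ACM SIGCOMM*, 2000.

[6] B. Hajek, "Extremal splittings of point processes," *Mathematics of Operations Research*, vol. 10, no. 4, 1985.

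[7] R. Morris, "TCP behavior with many flows," in *Proc. IEEE ICNP*, 1997.

[8] D. Loguinov and H. Radha, "End-to-end rate-based congestion control: Convergence properties and scalability analysis," *IEEE/ACM Transactions on Networking*, vol. 11, no. 4, 2003.

[9] K. Avrachenkov, O. Habachi, A. Piunovskiy, and Y. Zhang, "Infinite horizon optimal impulsive control theory with application to Internet congestion control," arXiv:1311.7093, 2013.

[10] K. Avrachenkov, A. Piunovskiy, and Y. Zhang, "Impulsive control for G-AIMD dynamics with relaxed and hard constraints," arXiv:1803.07127, 2018.

[11] H. Takagi, *Analysis of Polling Systems*. MIT Press, 1986.

[12] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM Journal on Control and Optimization*, vol. 43, no. 2, 2004.
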